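# How Much Can Moreau Enhancement Gain over the Best Convex Penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Moreau enhanced minimization induced (GME-MI) model involves two design choices: a convex penalty and its enhancement. This paper determines how much the second can add to the best possible first choice in Gaussian denoising. For piecewise constant signals of length $n$ with jumps at least $\ell$ apart, the best convex penalty has worst-case risk of order $(n/\ell)\log\ell$. We design an explicit GME-MI model that attains the optimal order $n/\ell$, uniformly in the jump heights. Over signal classes of radius $R$ that are closed under attenuation and sign change, the largest possible gain is of order $\log R$. We also find a limit of the framework. On a certain two-dimensional cone in $\mathbb R^n$ the minimax risk is at most $18$, while every GME-MI model has risk at least proportional to $n$.

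## 1. Introduction

Convex penalties give tractable estimators, but they shrink the features they are meant to recover. The convex-nonconvex strategy reduces this shrinkage by subtracting a generalized Moreau envelope from the penalty, in such a way that the whole cost stays convex [2–5].

Kuroda [1] extended this strategy to *minimization induced (MI)* penalties, which are partial minima of convex seed functions. Every finite convex function that is bounded below is an MI penalty, so the convex penalty itself becomes a free design variable. The benefit of enhancement, however, is usually demonstrated against the penalty that was enhanced, and a better seed might have done equally well. This suggests a question: *what can enhancement achieve that no choice of convex penalty can?*

We answer it for denoising with unit Gaussian noise. Performance is the worst-case mean squared error over a *balanced* class, that is, a set containing $tx$ for $|t|\le1$ whenever it contains $x$. Thus no minimum signal strength is assumed. The contributions are the following.

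1. For piecewise constant signals with jumps at least $\ell$ apart, every convex penalty has worst-case risk at least $c(n/\ell)\log\ell$ (Theorem 1). An explicit GME-MI model, solvable by the algorithm of [1], has risk at most $Cn/\ell$ (Theorem 2).
2. This gain has the largest possible order. Over balanced classes of radius $R$, the maximal gain over the best convex penalty is of order $\log R$ (Theorem 3 and Corollary 1).
3. Enhancement cannot always deliver this gain. There is a cone in $\mathbb R^n$ with bounded minimax risk on which every GME-MI model has worst-case risk at least $cn$, whatever its seed, matrices and constraint set (Theorem 4).
4. The symmetry assumption made in [1] for technical reasons has a statistical cost. With it, GME-MI models can lose a factor of order $\log R$ against the minimax risk. Without it, they approach the minimax risk of every bounded class (Corollary 1 and Theorem 5).

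### 1.1. Comparison With Related Work

Work on Moreau enhancement [1–6], including recent extensions [7, 8], mainly concerns convexity conditions, algorithms and thresholding behavior. Concave penalties are known to remove the bias of the lasso when the nonzero coefficients are large [9], an assumption that balanced classes exclude. Bellec [10] gives general tools for bounding the error of convex regularization from below. Barriers for convex penalties relative to Bayes-type benchmarks in random-design regression appear in [11, 12], and optimal convex penalties for noiseless recovery are studied in [13]. We know of no earlier unbounded separation between an enhanced model and all convex penalties on a balanced class. Nor do we know of a separation between all enhanced models and the minimax risk.

For separated jumps, the known bounds for total variation (TV) denoising contain a logarithmic factor [14, 15], while optimal localization of change-points has been obtained by combinatorial procedures [16]. Theorems 1 and 2 show that no convex *penalty* removes the logarithm, whereas a convex *cost function* does. Our model subtracts a smooth wavelet term from TV. Subtracting general smooth terms is proposed in [5], and TV is combined with nonconvex wavelet penalties in [17].

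Several ingredients are borrowed. Lemma 3 is a variable-width form of the taut string energy bound of Lifshits and Setterqvist [18]. Theorem 3, which we need only to show sharpness, combines semi-discrete optimal transport [19], Talagrand's inequality [20] and the local entropy argument for star-shaped sets (see [21]). Theorem 5 uses Gribonval's observation that posterior means are penalized least-squares estimators [22].

### 1.2. Paper Organization

Section 2 collects the tools and defines the risks. Section 3 treats piecewise constant signals. Section 4 establishes the limits of enhancement, and Section 5 concludes. Two supporting arguments are given in the appendices.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_R$ for the closed ball of radius $R$ about $0$, and $\iota_{\mathcal C}$ for the indicator function of $\mathcal C$. The proper lower semicontinuous convex functions form the set $\Gamma_0(\mathbb R^n)$. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian vector. We observe $y=x+g$, and the *risk* of an estimator $\hat x$ at $x$ is $\mathbb E\|\hat x(x+g)-x\|^2$.

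### 2.2. Tools in Convex Analysis and Probability

**Fact 1** ([23, Chapters 12 and 18]). For $f\in\Gamma_0(\mathbb R^n)$, the map $\operatorname{prox}_f$ is nonexpansive, and $\min_v[f(v)+\frac12\|\cdot-v\|^2]$ is convex with 1-Lipschitz gradient. Every convex $h$ with 1-Lipschitz gradient satisfies
$$\|\nabla h(x)-\nabla h(x')\|^2\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle .$$

**Fact 2** (Talagrand's inequality [20], applied to $g$ conditioned on $K$). For a closed set $K$ of positive measure,
$$\mathbb E\operatorname{dist}(g,K)^2\le2\log\bigl(1/\mathbb P(g\in K)\bigr).$$

**Fact 3** (Fano's inequality [24, Chapter 2]). Suppose that $x$ is one of $N\ge2$ given points in a ball of radius $s$. Any rule for identifying $x$ from $y$ has maximal error probability at least $1-(s^2/2+\log2)/\log N$.

**Fact 4** (Least favorable priors [25]). For a compact set $\mathcal M\subset\mathbb R^n$, the posterior mean under some prior on $\mathcal M$ minimizes the worst-case risk over $\mathcal M$.

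### 2.3. GME-MI Models and Their Risks

An MI penalty has the form $\psi(u)=\min_\sigma\varphi(u,\sigma)$, where the seed $\varphi\in\Gamma_0$ is bounded below and each $\varphi(u,\cdot)$ is proper and coercive. Such a $\psi$ is finite, convex and bounded below [1, Lemma 2]. Conversely, any such $\psi$ arises from the seed $\psi(u)+\|\sigma\|^2$.

**Definition 1.** A *GME-MI model* consists of an MI penalty $\psi$, a nonempty closed convex set $\mathcal C$, and matrices $L,B$ with $\|BL\|_{\rm op}\le1$. Its estimator is
$$\hat x(y)\in\operatorname*{argmin}_{x\in\mathcal C}\ \tfrac12\|y-x\|^2+\rho(x),\tag{1}$$
where
$$\rho(x):=\psi(Lx)-h(x),\qquad h(x):=\inf_v\Bigl[\psi(v)+\tfrac12\|B(Lx-v)\|^2\Bigr].$$
The model is *centered* if $0\in\mathcal C$ and $\psi$ is minimal at $0$.

This is the model of [1] for denoising, with the regularization parameter absorbed into $\psi$ and $B$. The bound on $BL$ is the overall convexity condition of [1, Theorem 1]. Assumption 3(i) of [1] makes $\psi$ even, so the models treated there are centered whenever $0\in\mathcal C$.

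**Lemma 1.** *Every GME-MI model has the following properties.*

*a) The function $h$ is convex with 1-Lipschitz gradient, and*
$$\tfrac12\|\nabla h(x)\|^2\le\rho(x)\qquad(x\in\mathbb R^n).\tag{2}$$

*b) Problem (1) has a solution for every $y$. With $\phi:=\psi\circ L+\iota_{\mathcal C}$, every solution satisfies*
$$y-\hat x+\nabla h(\hat x)\in\partial\phi(\hat x).\tag{3}$$

*c) The optimal value $E(y)$ of (1) is locally Lipschitz. For almost every $y$, the solution is unique and $\nabla E(y)=y-\hat x(y)$.*

*Proof.* Put $\eta(z):=\inf_v[\psi(v)+\frac12\|z-Bv\|^2]$. This is the Moreau envelope of the closure of $z\mapsto\inf\{\psi(v):Bv=z\}$, a proper convex function that is bounded below. Since $h=\eta\circ BL$, Fact 1 gives the first claim. For $u=Lx$ and $q=\nabla\eta(Bu)$, convexity and the choice $v=u$ give
$$\eta(Bu)+\|q\|^2\le\eta(Bu+q)\le\psi(u)+\tfrac12\|q\|^2 .$$
As $\|\nabla h(x)\|\le\|q\|$, this proves (2).

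In particular $\rho\ge0$, so the cost is coercive. A solution therefore exists, and (3) is its first-order condition. Finally, $\frac12\|y\|^2-E(y)$ is a finite supremum of affine functions, and every solution is a subgradient of it. Since a finite convex function is locally Lipschitz and differentiable almost everywhere, (c) follows. ∎

**Definition 2.** For $\mathcal M\subset\mathbb R^n$, we denote the infimum of the worst-case risk over $\mathcal M$ by

- $\mathsf R_*(\mathcal M)$, if all estimators are allowed;
- $\mathsf R_{\rm cvx}(\mathcal M)$, if the estimators $\operatorname{prox}_f$ with $f\in\Gamma_0(\mathbb R^n)$ are allowed;
- $\mathsf R_{\rm GME}(\mathcal M)$, if all GME-MI models are allowed;
- $\mathsf R_{\rm cen}(\mathcal M)$, if centered GME-MI models are allowed.

In each case the estimator may depend on $\mathcal M$ in any way.

## 3. Design of a GME-MI Model That Beats Every Convex Penalty

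In this section indices are taken modulo $n$, and $(Dx)_i:=x_{i+1}-x_i$. Fix integers $\ell\ge8$ and $n\ge3\ell$. Let $\mathcal P_{n,\ell}$ be the balanced class of signals $x$ whose *jumps*, the indices with $(Dx)_i\ne0$, are at cyclic distance at least $\ell$ from each other. It contains a subspace of dimension $\lfloor n/\ell\rfloor$, so
$$\mathsf R_*(\mathcal P_{n,\ell})\ge\lfloor n/\ell\rfloor .$$

### 3.1. Lower Bound for Convex Penalties

**Theorem 1.** *Every nonexpansive estimator, and hence every convex penalty, has risk at least*
$$\frac1{100}\Bigl\lfloor\frac n{3\ell}\Bigr\rfloor\lfloor\log_2\ell\rfloor$$
*at some point of $\mathcal P_{n,\ell}\cap\mathbb B_{2\sqrt n}$.*

*Proof.* Let $k=\lfloor n/(3\ell)\rfloor$ and $J=\lfloor\log_2\ell\rfloor$, and take $k$ consecutive blocks of length $3\ell$. For $s\in\{0,\dots,2^J-1\}^k$, define a signal equal to $2$ on the first $\ell+s_b$ entries of block $b$, and $0$ elsewhere. These signals form a set $\mathcal X\subset\mathcal P_{n,\ell}\cap\mathbb B_{2\sqrt n}$.

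Call two signals neighbors if their parameters differ in one binary digit. Each $x$ has $kJ$ neighbors, all at distance at least $2$. Let $V_x$ be the set of unit vectors pointing from $x$ to them. Digit $j$ gives a signed, normalized indicator of an interval of length $2^j$. Within a block, digits $j$ and $j'$ thus give an inner product of modulus at most $2^{-|j-j'|/2}$. Vectors from different blocks are orthogonal. Hence the Gram matrix of $V_x$ has norm at most $1+2/(\sqrt2-1)<6$.

Put $e_x(g):=\hat x(x+g)-x$, and let $\chi$ be the indicator of $(0,1]$. For neighbors $x,x'$, let $v=(x'-x)/\|x'-x\|$ and reflect the noise: $g':=g-2\langle g,v\rangle v$. If $\chi(\langle g,v\rangle)=1$, the distance between $x+g$ and $x'+g'$ is $\|x'-x\|-2\langle g,v\rangle$. Nonexpansiveness then gives
$$\langle e_x(g),v\rangle+\langle e_{x'}(g'),-v\rangle\ge2\langle g,v\rangle .$$
The vector $g'$ is standard Gaussian, and $\langle g',-v\rangle=\langle g,v\rangle$. Multiply by $\chi(\langle g,v\rangle)$, take expectations and sum over all neighboring pairs. This yields
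$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb E\Bigl\langle e_x(g),\sum_{v\in V_x}\chi(\langle g,v\rangle)v\Bigr\rangle\ge kJ\,\frac{1-e^{-1/2}}{\sqrt{2\pi}}\ge0.15\,kJ .$$
Since $\mathbb E\chi(g_1)<0.35$, the inner sum has mean squared norm at most $2.1\,kJ$. By the Cauchy–Schwarz inequality, the average risk is at least $0.15^2kJ/2.1>kJ/100$. ∎

### 3.2. The Model and Its Convexity

Let $d$ range over the powers of two with $1\le d\le\ell/8$. Define tent filters $T_d$, thresholds $t_d$ and a weight $\mu$ by
$$T_d(i):=\tfrac12\bigl(1-|i|/d\bigr)_+,\qquad t_d:=\ell^{1/4}d^{-3/4},\qquad\mu:=3\sqrt\ell .$$
Then $Wx:=(T_d*Dx)_d$ consists of undecimated Haar wavelet coefficients of $x$. Direct summation gives $\sum_iT_d(i)=d/2$ and $\sum_iT_d(i)^2\ge d/6$, and
$$\sum_d\frac{t_dd}2\le\frac{\ell^{1/4}(\ell/8)^{1/4}}{2(1-2^{-1/4})}\le2\sqrt\ell .\tag{4}$$

**Definition 3.** The *multiscale model* is given by $\mathcal C=\mathbb R^n$ and
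$$\psi(u,u'):=\max\Bigl\{\sum_dt_d\|u_d\|_1,\ \mu\|u'\|_1\Bigr\},\qquad Lx:=(Wx,Dx),\qquad B(u,u'):=u/2 .$$

Appendix A gives a seed for $\psi$ that meets all the assumptions of [1].

**Lemma 2.** *The multiscale model is a centered GME-MI model with $\|BL\|_{\rm op}\le1/2$ and $\rho(x)=\mu\|Dx\|_1-h(x)$. The gradient of $h$ is $\frac14$-Lipschitz and equals*
$$\nabla h(x)=D^\top\zeta,\qquad\zeta:=\sum_dT_d*\operatorname{clip}_{t_d}\bigl(\tfrac14T_d*Dx\bigr),\tag{5}$$
*where $\operatorname{clip}_t$ projects each entry onto $[-t,t]$.*

*Proof.* At a frequency $\omega\neq0$, the squared gain of $x\mapsto T_d*Dx$ is $a_d-a_{2d}$, where
$$a_d=\frac{\sin^2(d\omega/2)}{d^2\sin^2(\omega/2)} .$$
These gains sum to at most $a_1=1$, and they vanish at $\omega=0$. Hence $\|W\|_{\rm op}\le1$. The model is centered because $\psi$ is a norm.

By (4), $\sum_dt_d\|T_d*Dx\|_1\le\mu\|Dx\|_1$, so $\psi(Lx)=\mu\|Dx\|_1$. In the infimum defining $h$, the second component is not seen by $B$ and may be set to zero. Therefore
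$$h(x)=\min_v\Bigl[\sum_dt_d\|v_d\|_1+\tfrac18\|Wx-v\|^2\Bigr].$$
This is a sum of Huber functions of $Wx$, which gives (5) and the Lipschitz bound. ∎

### 3.3. Risk of the Model

The vector $\zeta$ has a cusp at each jump. Partial sums of the noise can be fitted under this cusp at bounded cost, by the following lemma, which is proved in Appendix B.

**Lemma 3.** *Let $m:[0,M]\to\mathbb R_+$ be concave, nondecreasing and positive on $(0,M]$, and let $g\in\mathbb R^M$ be standard Gaussian. There are random variables $\nu_0,\dots,\nu_M$ with $\nu_0=\nu_M=0$, $|\nu_s|\le m(s)$, and*
$$\mathbb E\sum_{s=1}^M(g_s-\nu_s+\nu_{s-1})^2\le2\pi^2\sum_{s=1}^M\frac1{m(s)^2}+\frac{m(M)^2}{2M}.\tag{6}$$

**Theorem 2.** *For every $x_0\in\mathbb R^n$, the multiscale model satisfies*
$$\mathbb E\|\hat x(x_0+g)-x_0\|^2\le\min_{x\in\mathcal P_{n,\ell}}\|x-x_0\|^2+C\,\frac n\ell .$$

*Proof.* Fix $x\in\mathcal P_{n,\ell}$, let $\zeta$ be given by (5), and put $e=\hat x-x$.

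First, we reduce the claim to the construction of a dual vector. For any $\xi$ with $\|\xi\|_\infty\le\mu$, put
$$w:=g+D^\top(\zeta-\xi),\qquad\Delta:=\mu\|Dx\|_1-\langle\xi,Dx\rangle .$$
Using (3), the bound $\mu\|D\hat x\|_1\ge\langle\xi,D\hat x\rangle$ and Lemma 2, we obtain
$$\langle\hat x-x_0,e\rangle\le\langle g+\nabla h(\hat x),e\rangle+\mu\|Dx\|_1-\mu\|D\hat x\|_1\le\langle w,e\rangle+\tfrac14\|e\|^2+\Delta .$$
The left side equals $\frac12(\|\hat x-x_0\|^2-\|x-x_0\|^2+\|e\|^2)$. Hence
$$\|\hat x-x_0\|^2\le\|x-x_0\|^2+2\|w\|^2+2\Delta .\tag{7}$$

Next, we describe $\zeta$. Choose *anchors*, including all jumps of $x$, such that consecutive anchors are between $\ell$ and $2\ell$ apart. There are at most $n/\ell$ anchors. Cut each gap at an index nearest to its midpoint. Each anchor $a$ then has two *arms* $i_s=a\pm s$, $0\le s\le M$, each with its own length $M\in[\ell/3,\ell]$. Write $(Dx)_a=\varsigma\delta$ with $\varsigma\in\{\pm1\}$ and $\delta\ge0$.

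The contribution of a jump to (5) is supported within distance less than $\ell/4$ of it. On the arms of $a$ we therefore have $\zeta_{i_s}=\varsigma z(s)$, where
$$z:=\sum_dz_d,\qquad z_d:=T_d*\min\{\delta T_d/4,\,t_d\}.$$
Both factors of $z_d$ are nonnegative combinations of indicators of centered intervals. Thus $z_d$ is nonnegative, even and nonincreasing in $|s|$. It vanishes for $|s|\ge2d-1$. Since $2T_d\le1$,
$$z_d(0)\ge2\min\{\delta/8,t_d\}\sum_iT_d(i)^2\ge\min\{\delta d/24,\ (\ell d)^{1/4}/3\}.$$
For $1\le s\le\ell$, take the largest power of two $d\le\min\{(s+1)/2,\ell/8\}$. Then $z_d(s)=0$ and $d\ge s/16$, so
$$z(0)-z(s)\ge\kappa(s):=\min\{\delta s/384,\ (\ell s)^{1/4}/6\}.\tag{8}$$
Also $z(0)\le2\sqrt\ell$ by (4).

Now we construct $\xi$. With $1/0=\infty$, set
$$\beta:=\min\{1/\delta,\sqrt\ell\},\qquad m(s):=\beta+\kappa(s),\qquad H:=\mu-z(0)-\beta\in[0,\mu].$$
Each coordinate of $w$ belongs to exactly one step $s-1\to s$ of one arm. Up to sign, it equals
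$$\tilde g_s-(\xi-\zeta)_{i_s}+(\xi-\zeta)_{i_{s-1}},$$
where the $\tilde g_s$ are distinct coordinates of $g$ with deterministic signs. Apply Lemma 3 to $\tilde g$ and $m$, and define
$$\xi_{i_s}:=\zeta_{i_s}+\varsigma H(1-s/M)+\nu_s .$$
These definitions agree where arms meet, since $\nu_0=\nu_M=0$. By (8),
$$-\mu\le-m(s)\le\varsigma\xi_{i_s}\le z(0)-\kappa(s)+H+m(s)=\mu ,$$
so $\|\xi\|_\infty\le\mu$. Moreover $\varsigma\xi_a=\mu-\beta$, so each anchor contributes $\delta\beta\le1$ to $\Delta$.

Finally, we bound $w$. Considering the two possible values of $\beta$ separately gives
$$\sum_{s=1}^M\frac1{m(s)^2}\le\sum_{s=1}^\ell\frac1{(\beta+\delta s/384)^2}+\sum_{s=1}^\ell\frac{36}{\sqrt{\ell s}}\le384+72 .$$
In addition, $m(M)^2/M\le5$ and $H^2/M\le27$. The contribution of an arm to $\mathbb E\|w\|^2$ is at most twice the right side of (6) plus $2H^2/M$, and hence at most an absolute constant. There are at most $2n/\ell$ arms, so (7) proves the theorem. ∎

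**Remark 1** (Sharpness of Theorem 1). For the convex penalty $\mu\|D\cdot\|_1$, repeat the proof with $\zeta=0$, $m(s)=\sqrt s$ and $\xi_{i_s}=\varsigma\mu(1-\sqrt{s/M})+\nu_s$. Then $\|\xi\|_\infty\le\mu$ and $\Delta=0$, and each arm costs at most $C\sum_{s\le\ell}1/s$. Consequently,
$$\mathsf R_{\rm cvx}(\mathcal P_{n,\ell})\asymp\frac n\ell\log\ell,\qquad\mathsf R_{\rm cen}(\mathcal P_{n,\ell})\asymp\mathsf R_*(\mathcal P_{n,\ell})\asymp\frac n\ell .$$
Thus TV is rate-optimal among convex penalties on this class, and enhancement improves its rate.

## 4. Limits of Enhancement

### 4.1. Upper Bound on the Gain

**Theorem 3.** *Let $R\ge2$, and let $\mathcal M\subset\mathbb B_R$ be a balanced class containing a nonzero point. Some even MI penalty, without enhancement, has worst-case risk at most $C\,\mathsf R_*(\mathcal M)\log R$ on $\mathcal M$.*

*Proof.* Put $\epsilon=4\sqrt{\mathsf R_*(\mathcal M)}$. We first find a symmetric set $\{x_1,\dots,x_N\}$ that has a point within $\epsilon$ of each point of $\mathcal M$ and satisfies
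$$\log N\le C\epsilon^2\log R .\tag{9}$$

If $\mathcal M$ contains a point of norm $s\in(0,1]$, testing it against $0$ gives
$$\mathsf R_*(\mathcal M)\ge(s/2)^2\,\mathbb P(g_1>s/2)>s^2/16 .$$
So $\epsilon>0$. Moreover, if $\epsilon<1$, then $\mathcal M\subset\mathbb B_\epsilon$ and the set $\{0\}$ suffices.

Let $\epsilon\ge1$. Consider points of $\mathcal M$ in a ball of radius $2\epsilon$, with mutual distances greater than $\epsilon$. By Markov's inequality, an estimator with worst-case risk at most $2\mathsf R_*(\mathcal M)$ identifies each of them with error probability at most $1/2$. Fact 3 bounds their number by $e^{6\epsilon^2}$. Because $\mathcal M$ is balanced, the same bound holds for radius $2s$ and separation $s$ whenever $s\ge\epsilon$. Halving the covering radius $\lceil\log_2R\rceil$ times and then symmetrizing gives (9).

Next, the convex function
$$b\mapsto\mathbb E\max_j\bigl(\langle g,x_j\rangle-b_j\bigr)+\frac1N\sum_jb_j$$
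is differentiable, invariant under adding constants, and coercive on $\{\sum_jb_j=0\}$. By averaging, it has a minimizer that assigns equal values to $x_j$ and $-x_j$. Stationarity says that each cell
$$K_j:=\{p:\langle p,x_j\rangle-b_j\ge\langle p,x_i\rangle-b_i\text{ for all }i\}$$
has Gaussian measure $1/N$. Define the even MI penalty
$$\psi(u):=\min_{\sigma\ge0,\ \sum_i\sigma_i=1}\Bigl[\langle b,\sigma\rangle+\Lambda\Bigl\|u-\sum_i\sigma_ix_i\Bigr\|\Bigr].$$
For $p\in K_j\cap\mathbb B_\Lambda$ we have $\psi(u)\ge b_j+\langle p,u-x_j\rangle$, while $\psi(x_j)\le b_j$. Thus $p\in\partial\psi(x_j)$, that is, $\operatorname{prox}_\psi(x_j+p)=x_j$. If $\|x-x_j\|\le\epsilon$, nonexpansiveness gives
$$\|\operatorname{prox}_\psi(x+g)-x\|\le2\epsilon+\operatorname{dist}(g,K_j\cap\mathbb B_\Lambda).$$
By Fact 2, the worst-case risk is at most $9\epsilon^2+4\log N$ for large $\Lambda$. Now apply (9). ∎

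### 4.2. Technical Lemmas

Overall convexity alone would allow $\nabla h$ to grow linearly. Inequality (2) restricts it to square-root growth along any segment from the origin on which the model is accurate.

**Lemma 4.** *For every GME-MI model there is a constant $K<\infty$ such that, if the risk is at most $r^2$ at every point of the segment $[0,x]$, then*
$$\|\nabla h(x)\|\le r+\sqrt{K+2r\|x\|}.$$
*For a centered model one may take $K=n$.*

*Proof.* The value function $E$ grows at most quadratically, and $\|\nabla E\|\le\sqrt{2E}$ almost everywhere. By Lemma 1(c), the function $\bar E(x):=\mathbb E\,E(x+g)$ therefore has gradient $x-\mathbb E\,\hat x(x+g)$. On the segment this gradient has norm at most $r$. With (2), we obtain
$$\mathbb E\|\nabla h(\hat x(x+g))\|^2\le2\bar E(x)\le2\bar E(0)+2r\|x\| .$$
Since $\nabla h$ is 1-Lipschitz, the claim holds with $K=2\bar E(0)$. A centered model has $0\in\mathcal C$ and $\rho(0)=0$, so $E(y)\le\frac12\|y\|^2$ and $2\bar E(0)\le n$. ∎

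A slowly growing monotone gradient is nearly constant on most short pieces of a long line. The model then cannot use the position along that line to predict the other coordinates.

To make this precise, let $k=n-2\ge1$ and $P=2^k$. Let $(\omega_j)_{j\in\mathbb Z}$ be a $P$-periodic enumeration of $\{\pm1\}^k$. For $U,V\in\mathbb R$ and $0\le j<N$, put
$$a_j:=(U,\ V+j\sqrt k,\ 0),\qquad x_j:=a_j+(0,\ 0,\ \omega_j/5).\tag{10}$$

**Lemma 5.** *Suppose that a GME-MI model satisfies $\|\nabla h(a_j)\|\le\Lambda$ for all $j$, where $\Lambda\ge2\sqrt k$ and $N\ge10^3P^2\sqrt k\,\Lambda$. Then its risk exceeds $k/10^4$ at some $x_j$.*

*Proof.* Suppose that all these risks are at most $r^2$, where $r=\sqrt k/100$. Define
$$Z_j:=\hat x(x_j+g),\qquad d_j:=Z_j-a_j,\qquad\bar d_j:=\mathbb E\,d_j,\qquad q_j:=\nabla h(a_j).$$
By (3), $p_j:=g+q_j+w_j$ belongs to $\partial\phi(Z_j)$, where $w_j:=x_j-Z_j+\nabla h(Z_j)-q_j$. The root mean square norms of $d_j$ and $w_j$ are at most $0.21\sqrt k$ and $0.22\sqrt k$, respectively.

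The number $f_j:=\mathbb E\,\phi(Z_j)$ is finite, because $0\le\rho(Z_j)\le E(x_j+g)$ and $h$ grows at most quadratically. Averaging the subgradient inequality over an independent copy of $Z_i$ gives, for all $i$, $j$ and $g$,
$$f_i\ge\phi(Z_j)+\langle p_j,\ a_i-a_j+\bar d_i-d_j\rangle .\tag{11}$$

We now choose the indices at random. Let $j$ be uniform and independent of $g$, and let $\tilde g$ consist of the last $k$ entries of $g$. Choose $t\in\{0,\dots,P-1\}$ with $\omega_{j+t}=\operatorname{sign}\tilde g$. Propose $j+t$ with probability $1-t/P$, and $j+t-P$ otherwise. Let $i$ be the proposal if it lies in $\{0,\dots,N-1\}$, and let $i=j$ if it does not.

Given $j$ and $g$, the proposed step has mean zero. Given $j$ alone, it equals $s$ with probability $(1-|s|/P)_+/P$. This law is symmetric, so $i$ is uniform too, and $\mathbb Ef_i=\mathbb E\phi(Z_j)$. With $u:=\bar d_i-d_j$, inequality (11) yields
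$$0\ge\mathbb E\langle g,u\rangle+\mathbb E\langle w_j,u\rangle+\mathbb E\langle q_j,u\rangle+\mathbb E\langle p_j,a_i-a_j\rangle .\tag{12}$$
Call $j$ *interior* if $P\le j<N-P$. This fails with probability $2P/N\le10^{-3}$. We bound the four terms in turn, using $n\le3k$.

i) We always have $\langle\tilde g,\omega_i-\omega_j\rangle\ge0$, and $\omega_i=\operatorname{sign}\tilde g$ for interior $j$. Hence
$$\mathbb E\langle g,u\rangle\ge\tfrac15\cdot0.999\,k\sqrt{2/\pi}-2r\sqrt n\ge0.124\,k .$$

ii) By the Cauchy–Schwarz inequality, $\mathbb E\langle w_j,u\rangle\ge-0.22\cdot0.42\,k\ge-0.093\,k$.

iii) Since $i$ and $j$ have the same law, $\mathbb E\langle q_j,u\rangle=\mathbb E\langle q_j-q_i,\bar d_i\rangle$. Fact 1 gives
$$\sum_{s=0}^{N-2}\|q_{s+1}-q_s\|^2\le\langle q_{N-1}-q_0,\ a_1-a_0\rangle\le2\sqrt k\,\Lambda .$$
The difference $q_i-q_j$ is a sum of fewer than $P$ of these increments, and each increment can occur for fewer than $2P$ values of $j$. Thus
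$$\mathbb E\|q_i-q_j\|^2\le4P^2\sqrt k\,\Lambda/N\le0.004,$$
and $\mathbb E\langle q_j,u\rangle\ge-0.21\sqrt{0.004\,k}\ge-0.014\,k$.

iv) Interior indices contribute zero to the last term, because the step has conditional mean zero. For every fixed $j$ we have $\mathbb E\|p_j\|\le2\Lambda$ and $\|a_i-a_j\|\le P\sqrt k$. The last term is therefore at least $-4P^2\sqrt k\,\Lambda/N\ge-0.004$.

The right side of (12) is thus at least $0.013\,k$, a contradiction. ∎

### 4.3. A Class on Which Every GME-MI Model Fails

**Theorem 4.** *For every $n\ge3$ there is a balanced cone $\mathcal G_n\subset\mathbb R^n$, which is the graph of a Lipschitz map on $\mathbb R^2$, such that*
$$\mathsf R_*(\mathcal G_n)\le18,\qquad\mathsf R_{\rm GME}(\mathcal G_n)\ge\frac{n-2}{10^4}.$$
*Moreover, $\mathsf R_{\rm cen}(\mathcal G_n\cap\mathbb B_{R_n})\ge(n-2)/10^4$ for a radius $R_n\le e^{Cn}$.*

*Proof.* For $l=0,1,\dots$, set
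$$N_l:=10^6k^2\,16^{k+l},\qquad V_l:=N_l\sqrt k,\qquad U_l:=4^lV_l .$$
Define $F:\mathbb R\to\mathbb R^k$ at the nodes $4^{-l}(1+j/N_l)$, $0\le j<N_l$, by the values $\omega_j/(5U_l)$. Set $F=0$ outside $(0,2)$ and interpolate linearly. The value at a node has norm $4^{-l}/(5N_l)$. This is at most one fifth of the distance from that node to any other node, to $0$ or to $2$. Thus $F$ is 1-Lipschitz and $\|F\|\le1$.

Put $G(s,t):=sF(t/s)$ and $G(0,t):=0$, and let $\mathcal G_n$ be the graph of $G$. It is invariant under multiplication by real scalars. The map $G$ is 3-Lipschitz in $s$ and 1-Lipschitz in $t$. The estimator $(y_1,y_2,G(y_1,y_2))$ therefore has risk at most
$$2+\mathbb E(3|g_1|+|g_2|)^2\le18 .$$

For each $l$, the cone contains the points $x_j$ of (10) with parameters $(U_l,V_l,N_l)$, and their norms are at most $3U_l$. Suppose that a GME-MI model has risk at most $k/10^4$ on the segments $[0,x_j]$. Lemma 4 gives
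$$\|\nabla h(a_j)\|\le0.21\sqrt k+\sqrt{K+0.06\,k\,4^lN_l}.\tag{13}$$
As $l\to\infty$, this bound is $O(8^l)$, whereas $N_l=16^lN_0$. Lemma 5 applies for large $l$ and gives a contradiction. This proves the bound on $\mathsf R_{\rm GME}$.

For a centered model, take $l=0$ and $K=n$. Then (13) is at most $\Lambda:=\sqrt{kN_0}$, and $N_0=10^3P^2\sqrt k\,\Lambda$. Lemma 5 again gives a contradiction, and only points of norm at most $R_n:=3U_0\le e^{Cn}$ have been used. ∎

**Corollary 1.** *As $R\to\infty$,*
$$\sup_{\mathcal M}\frac{\mathsf R_{\rm cvx}(\mathcal M)}{\mathsf R_{\rm cen}(\mathcal M)}\asymp\log R,\qquad\sup_{\mathcal M}\frac{\mathsf R_{\rm cen}(\mathcal M)}{\mathsf R_*(\mathcal M)}\asymp\log R .$$
*The suprema range over all dimensions and all balanced classes $\mathcal M\subset\mathbb B_R$ containing a nonzero point. The first relation also holds with $\mathsf R_{\rm GME}$ in the denominator.*

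*Proof.* The penalty in Theorem 3 is convex, and with $L=I$ and $B=O$ it defines a centered model. Since every denominator is at least $\mathsf R_*$, all the upper bounds follow. For the first lower bound, apply Theorems 1 and 2 to $\mathcal P_{3\ell,\ell}\cap\mathbb B_R$ with $\ell=\lfloor R^2/12\rfloor$. For the second, apply Theorem 4 with the largest $n$ for which $R_n\le R$. ∎

### 4.4. Role of Centering

Symmetry costs nothing for convex penalties on balanced classes. Indeed, the odd part of a proximity operator is again a proximity operator, and its worst-case risk is no larger. Enhanced models behave differently: the loss in Corollary 1 disappears when centering is dropped.

**Theorem 5.** *For every nonempty bounded class $\mathcal M$, we have $\mathsf R_{\rm GME}(\mathcal M)=\mathsf R_*(\mathcal M)$.*

*Proof.* Let $\mathcal M\subset\mathbb B_R$. Projecting an estimator onto $\mathbb B_R$ does not increase its risk there and makes the risk continuous. We may therefore assume that $\mathcal M$ is compact. For the prior $\pi$ of Fact 4, the minimax estimator is $\nabla\Phi$, where
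$$\Phi(y):=\log\int e^{\langle y,x\rangle-\|x\|^2/2}\,d\pi(x)$$
is convex. Put $f:=(\Phi+\iota_{\mathbb B_\Lambda})^*$, which is finite and satisfies $f\ge-\Phi(0)\ge0$. Consider the model
$$\psi(u,s):=\max\{R\|u\|,\ f(u)+R^2+s\},\quad Lx:=(x,0),\quad B(u,s):=u,\quad\mathcal C:=\mathbb B_R .$$
On $\mathcal C$ we have $\psi(Lx)=f(x)+R^2$ and
$$h(x)=\min_v\Bigl[R\|v\|+\tfrac12\|x-v\|^2\Bigr]=\tfrac12\|x\|^2 .$$
Up to a constant, the cost in (1) is thus $f(x)-\langle y,x\rangle$. For $\|y\|<\Lambda$, its unique minimizer is $\nabla\Phi(y)\in\mathcal C$. The worst-case risk is therefore at most
$$\mathsf R_*(\mathcal M)+4R^2\,\mathbb P(\|g\|\ge\Lambda-R).$$
Let $\Lambda\to\infty$. ∎

**Remark 2** (Source of the obstruction). The models in Theorem 5 are overall convex, so overall convexity does not cause the loss in Corollary 1. They evade Lemma 4 by adding a large constant to $\rho$, which increases $K$. Theorem 4 shows that no finite constant suffices on the whole cone $\mathcal G_n$.

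## 5. Conclusion

Moreau enhancement can attain rates that no convex penalty attains, and this already happens for piecewise constant signals. On balanced classes of radius $R$, its largest gain has order $\log R$. The largest remaining loss of centered models has the same order, because the gradient of a Moreau envelope is controlled by the square root of the enhanced penalty.

The results concern denoising at a known noise level, and the multiscale model uses the spacing $\ell$. The constants were not optimized, so the separations are statements about rates. The penalties in Theorems 3 and 5 are not claimed to be efficiently computable.

## Appendix A. Validity of the Assumptions of [1]

For $\sigma\in\mathbb R^2$, let $f(u,u',\sigma)$ be the indicator function of the set
$$\Bigl\{\sum_dt_d\|u_d\|_1\le\sigma_1,\quad\mu\|u'\|_1\le\sigma_2\Bigr\}.$$
The seed $\varphi:=f+\|\sigma\|_\infty$ induces the penalty of Definition 3.

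It is nonnegative, and it is proper and coercive in $\sigma$, so Assumption 1 of [1] holds. It has the form required by Assumption 2, with the identity matrix acting on $\sigma$. The operator $\operatorname{prox}_f$ consists of two projections onto epigraphs of weighted $\ell_1$ norms, which can be computed by sorting.

For Assumption 3, the seed is even in $(u,u')$, which gives (i). Its domain projects onto the whole $(u,u')$-space, which gives (ii). The function $\|\cdot\|_\infty$ is finite everywhere, which gives (iii). By Lemmas 1 and 2 and [1, Theorem 2], Algorithm 1 of [1] converges to the estimator in Theorem 2, using $O(n\log\ell)$ variables.

## Appendix B. Proof of Lemma 3

Put $b_s=m(s)/2$ and
$$K:=\{p\in\mathbb R^M:|p_1+\dots+p_s|\le b_s\text{ for }1\le s\le M\}.$$
Realize the partial sums of $g$ as the values at integer times of a Brownian motion $X$. Let $A_s$ be the event that $|X_t|<b_j$ on $[j-1,j]$ for all $j\le s$. Define $u_0:=1$ and
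$$u_s:=\mathbb E\Bigl[1_{A_s}\cos\frac{\pi X_s}{2b_s}\Bigr].$$
The process $e^{\pi^2t/(8b^2)}\cos(\pi X_t/(2b))$ is a martingale that vanishes when $|X_t|=b$. Optional stopping on $[s-1,s]$ and the monotonicity of $b_s$ give
$$u_s=e^{-\pi^2/(8b_s^2)}\,\mathbb E\Bigl[1_{A_{s-1}}\cos\frac{\pi X_{s-1}}{2b_s}\Bigr]\ge e^{-\pi^2/(8b_s^2)}u_{s-1}.$$
Since $\mathbb P(g\in K)\ge u_M$, Fact 2 shows that the projection $p$ of $g$ onto $K$ satisfies
$$\mathbb E\|g-p\|^2\le\pi^2\sum_{s=1}^Mm(s)^{-2}.$$

Let $S_s=p_1+\dots+p_s$ and $\nu_s:=S_s-(s/M)S_M$. Then $\nu_0=\nu_M=0$. Concavity gives $(s/M)m(M)\le m(s)$, so $|\nu_s|\le m(s)$. Finally,
$$\sum_{s=1}^M(g_s-\nu_s+\nu_{s-1})^2\le2\|g-p\|^2+\frac{2S_M^2}M ,$$
and (6) follows from $|S_M|\le m(M)/2$. ∎
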